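# ESTIMATING THE MARGINALS TO JOINT DENSITY RATIO WITH AN ARBITRARY BASIS: AN ORACLE INEQUALITY FOR SQUARE INTEGRABLE RATIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting methods for continuous treatments rely on the ratio $r_0$ of the product of two marginal densities to the joint density. Matsushita, Otsu and Takahata (2023) derived convergence rates for its least square series estimator when $r_0$ is bounded and the basis is well behaved. This paper proposes a leverage-adjusted, split sample estimator that also has a closed form. For an i.i.d. sample of size $n\ge3$, any $K$ basis functions and any square integrable $r_0$, its mean squared error is at most $c_K^2+8V(K/n)$. Here $c_K$ is the approximation error, and $V(u)$ is the contribution to $E[r_0^2]$ of the upper tail of probability $u$. The remainder is worst-case optimal up to a constant when its order lies between $K/n$ and $n/K$. For bounded ratios, under the usual conditions on the basis and a polynomial covering condition, the same estimator reduces a factor $\sqrt K$ in the uniform rate to $\sqrt{\log K}$, with an extra term proportional to $c_K$. Both bounds can fail for the unadjusted estimator.

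## 1. Introduction

Many statistical procedures reweight a sample by an estimated ratio of two densities. In causal inference with a treatment $T$ and covariates $X$, the relevant ratio is
$$r_0(t,x)=\frac{f_T(t)f_X(x)}{f_{TX}(t,x)},$$
the stabilized weight of Robins, Hernán and Brumback (2000). It enters the estimators of continuous treatment effects and dose-response curves of Kennedy *et al.* (2017) and Ai *et al.* (2021), among others.

Matsushita, Otsu and Takahata (2023), hereafter MOT, estimated $r_0$ by the least square method of Kanamori, Hido and Sugiyama (2009), using a vector $\psi$ of $K$ basis functions. Their main theorem states that
$$\|\hat r-r_0\|_{P,2}\lesssim_P\sqrt{\frac Kn}+c_K,\qquad \sup|\hat r-r_0|\lesssim_P\xi_K\sqrt{\frac Kn}+\ell_Kc_K, \tag{1}$$
where $\xi_K=\sup\|\psi\|$, and $c_K$ and $\ell_Kc_K$ bound the $L^2$ and uniform approximation errors. It requires $r_0$ to be bounded above and away from zero, the Gram matrix of $\psi$ to be well conditioned, and $\xi_K^2\log K/n\to0$. These requirements are restrictive. In the Gaussian design of MOT's simulation study, for instance, $r_0$ is unbounded and $\xi_K=\infty$.

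This paper shows that, after a modification of the estimator, the $L^2$ bound needs none of them. We add two points to the Gram matrix: the point at which the ratio is evaluated, and the point drawn from the product of the marginals. For every basis and every square integrable ratio, the resulting estimator $\check r$ satisfies
$$E\|\check r-r_0\|_{P,2}^2\le c_K^2+8V(K/n),$$
where $V(u)$ is the integral of $r_0^2$ over its upper tail of probability $u$. The remainder is $O(K/n)$ for bounded ratios and $O((K/n)^{1-2/p})$ under a moment of order $p>2$. The estimator uses no knowledge of the tail, and a minimax lower bound shows that neither order can be improved in general.

The modification also improves the second rate in (1). Under MOT's conditions, bounded $\ell_Kc_K$ and a polynomial covering condition, the term $\xi_K\sqrt{K/n}$ can be replaced by $\xi_K\sqrt{\log K/n}+\xi_K^3c_K/n$. We give examples where $\check r$ is consistent and the error of $\hat r$ diverges, so neither improvement can come from a finer analysis of $\hat r$.

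Other work on density ratios restricts the design or the function class. Ai, Huang and Zhang (2026) develop uniform inference using essentially the weights $\hat r$, and assume a bounded ratio and a growth condition on $\xi_K$. Chernozhukov *et al.* (2021) treat general Riesz representers through critical radii of bounded function classes. Holzmann and Meister (2026) obtain optimal pointwise, $L^2$ and uniform rates over Hölder classes by local polynomials, for bounded densities and under a lower mass condition on the denominator. Unbounded ratios are studied by Xu, Yu and Huang (2025) with neural networks and by Liu *et al.* (2026) with kernel methods, under tail and regularity conditions. We are not aware of an earlier oracle inequality for a density ratio that covers every basis and every square integrable ratio.

The closest results concern regression. The idea of adding the evaluation point to the Gram matrix is due to Vovk (2001) and Azoury and Warmuth (2001). Forster and Warmuth (2002) used exchangeability and leverage to obtain a risk bound that is free of the design. See also Mourtada, Vaškevičius and Zhivotovskiy (2021) and, for series regression, Yang, Kuchibhotla and Tchetgen Tchetgen (2023). Those estimators need an observed response, which is absent here. The second added point, and the second moment calculation that goes with it, are what this paper contributes to that approach. Uniform rates with the leading term $\xi_K\sqrt{\log K/n}$ are likewise known for regression (Belloni *et al.*, 2015, and Chen and Christensen, 2015).

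Section 2 recalls the least square estimator (Section 2.1), defines the adjusted one (Section 2.2), and states the upper and lower bounds (Section 2.3). Section 3 gives applications. All proofs are in Appendix A.

## 2. Leverage-adjusted estimation of the density ratio

2.1. **Least square estimator.** Let $Z=(T,X)$ have distribution $P$ on $\mathcal Z=\mathcal T\times\mathcal X$, let $Q$ be the product of its two marginals, and let $r_0=dQ/dP$. No Lebesgue densities are needed, so $T$ and $X$ may be continuous, discrete or mixed. Given observations $Z_i=(T_i,X_i)$ and a measurable map $\psi:\mathcal Z\to\mathbb R^K$, the estimator of MOT is
$$\hat r(z)=\psi(z)'\left(\frac1n\sum_{i=1}^n\psi(Z_i)\psi(Z_i)'\right)^{-1}\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n\psi(T_i,X_j). \tag{2}$$

2.2. **Leverage-adjusted estimator.** Let $n\ge3$, $m=\lfloor(n-1)/2\rfloor$ and $N=m+2$. For $\lambda\ge0$, define
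$$S=\sum_{i=1}^m\psi(Z_i)\psi(Z_i)'+N\lambda I.$$
Let $\hat Q$ be the empirical distribution of the pairs $(T_i,X_j)$ with $i,j>m$ and $i\ne j$. Writing $+$ for the Moore-Penrose inverse, we set
$$k(z,w)=\psi(z)'\{S+\psi(z)\psi(z)'+\psi(w)\psi(w)'\}^{+}\psi(w), \tag{3}$$
$$\check r(z)=(m+1)\int k(z,w)\,d\hat Q(w). \tag{4}$$
The main case is $\lambda=0$. If $S$ is invertible and $g_{zw}=\psi(z)'S^{-1}\psi(w)$, the Woodbury formula gives
$$k(z,w)=\frac{g_{zw}}{(1+g_{zz})(1+g_{ww})-g_{zw}^2}, \tag{5}$$
so one matrix inversion suffices. In general $\check r$ does not belong to the span of $\psi$.

**Remark 1.** (Role of the added points) Replacing $k(z,w)$ by $g_{zw}$ gives a split sample version of (2). With the two added points, $k(z,w)$ is an entry of the hat matrix of $Z_1,\dots,Z_m,z,w$. Since $dQ=r_0dP$, the moments of $\check r$ can then be expressed through the regression of $r_0(Z_i)$ on $\psi(Z_i)$ in a sample from $P$, although $r_0(Z_i)$ is never observed.

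**Remark 2.** (Splitting and non-negativity) By convexity, the $L^2$ bounds below remain valid if $\check r$ is averaged over several splits of the sample. All upper bounds remain valid for $\max\{0,\check r\}$.

2.3. **Theoretical properties.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{P,p}$ for the $L^p(P)$ norm, and $a\lesssim_Pb$ for $a=O_p(b)$. Let $c_K\ge\inf_\alpha\|r_0-\psi'\alpha\|_{P,2}$, $\xi_K=\sup_z\|\psi(z)\|$, and
$$V(u)=\sup\{E[a(Z)r_0(Z)^2]:\ 0\le a\le1,\ E[a(Z)]\le u\}.$$
The leverage of one observation among $N$ is
$$\kappa=\psi(Z_1)'\left(\sum_{i=1}^N\psi(Z_i)\psi(Z_i)'+N\lambda I\right)^{+}\psi(Z_1).$$
It satisfies $0\le\kappa\le1$ and $E[\kappa]\le K/N$, because a hat matrix has trace at most $K$. In asymptotic statements, $P$ and $\psi$ may depend on $n$ provided the bounds below are uniform.

**Assumption.**

- **(i):** *The observations are i.i.d. from $P$, $Q\ll P$, and $E[r_0(Z)^2]<\infty$.*
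- **(ii):** *$r_0$ is bounded. The eigenvalues of $H=E[\psi(Z)\psi(Z)']$ lie in a fixed compact subset of $(0,\infty)$. Also $K\to\infty$ and $\xi_K^2\log K/n\to0$.*
- **(iii):** *For $\alpha^*=H^{-1}E[\psi(Z)r_0(Z)]$, we have $\sup_z|r_0(z)-\psi(z)'\alpha^*|\le\ell_Kc_K=O(1)$.*
- **(iv):** *For a constant $A$, we have $\xi_K\le K^A$, and there is a set $\mathcal N\subset\mathcal Z$ of at most $K^A$ points such that $\sup_z\min_{w\in\mathcal N}\|\psi(z)-\psi(w)\|\le A$.*

Only Assumption (i) is used for the $L^2$ bound. Assumptions (ii)-(iii) are those of MOT, except that we drop the lower bound on $r_0$ and require $\ell_Kc_K$ to be bounded. Without the latter, the uniform bound in (1) is uninformative. Assumption (iv) is a version of a condition in Belloni *et al.* (2015). It holds on a bounded set of fixed dimension if $\xi_K$ and the Lipschitz constant of $\psi$ grow polynomially in $K$, and also if this is true on each of polynomially many cells.

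**Theorem 1.** *(Oracle inequality for an arbitrary basis) Under Assumption (i), for every $n\ge3$, $K\ge1$, measurable $\psi$ and $\lambda\ge0$,*
$$E\|\check r-r_0\|_{P,2}^2\le\inf_\alpha\{\|r_0-\psi'\alpha\|_{P,2}^2+\lambda\|\alpha\|^2\}+2E[\kappa\{r_0(Z_1)^2+r_0(Z_1)\}]. \tag{6}$$
*In particular, for $\lambda=0$,*
$$E\|\check r-r_0\|_{P,2}^2\le c_K^2+8V(K/n). \tag{7}$$

Hölder's inequality turns (7) into
$$E\|\check r-r_0\|_{P,2}^2\le c_K^2+8\|r_0\|_{P,p}^2\left(\frac Kn\right)^{1-2/p},\qquad 2<p\le\infty. \tag{8}$$
The case $p=\infty$ gives the first rate in (1) with no condition on the basis, in expectation, and with constant one on the approximation error. Moreover $V(u)\to0$ as $u\to0$. Hence, for a fixed $P$ satisfying Assumption (i), $\check r$ is consistent whenever $c_K\to0$ and $K/n\to0$. Inequality (6) is finer than (7), as it weights large values of $r_0$ by their leverage.

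We next turn to the uniform error.

**Theorem 2.** *(Uniform convergence rate) Let $\lambda=0$. Under Assumptions (i)-(iii),*
$$\sup_z|\check r(z)-r_0(z)|\lesssim_P\xi_K\sqrt{\frac Kn}+\ell_Kc_K. \tag{9}$$
*If Assumption (iv) also holds, then*
$$\sup_z|\check r(z)-r_0(z)|\lesssim_P\xi_K\sqrt{\frac{\log K}n}+\ell_Kc_K+\frac{\xi_K^3c_K}n. \tag{10}$$
*The last term in (10) can be omitted if $\mathcal Z$ is partitioned into cells of probability $O(\xi_K^{-2})$ and each basis function vanishes outside one cell.*

The last term is dominated by the first when $\xi_K^2c_K=O(\sqrt{n\log K})$. We do not claim that it is optimal otherwise.

As an illustration, suppose that $\xi_K\asymp\sqrt K$ and both approximation errors are $O(K^{-s/d})$, as for splines and an $s$-smooth ratio in $d$ dimensions. The best rate available from (1) is $n^{-s/(2s+2d)}$. Bound (10) gives $(\log n/n)^{s/(2s+d)}$ if $s\ge d/4$, and for every $s>0$ in the partitioned case. This is the rate that Holzmann and Meister (2026) obtain by local polynomials from two samples.

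**Remark 3.** (Two-sample ratios) Let $Q\ll P$ be any distribution with square integrable ratio. Suppose that $S$ is formed from $m$ draws from $P$, and $\hat Q$ is the empirical distribution of an independent sample of size $n'$ from $Q$. The same proof gives (6) with remainder $2E[\kappa r_0(Z_1)^2]+\frac{m+1}{n'}E[\kappa r_0(Z_1)]$. Thus the result also covers the original setting of Kanamori, Hido and Sugiyama (2009).

The remainder in (7) and the first term in (10) cannot be reduced in general. The infima below are over all estimators.

**Theorem 3.** *(Minimax lower bounds) Let $\mathcal Z=[0,1]^2$.*

*(a) For $5\le K\le n$ and $1\le B\le n/K$, there are a basis $\psi$ and a family $\mathcal P$ of distributions with uniform marginals such that*
$$\inf_{\tilde r}\sup_{P\in\mathcal P}E\|\tilde r-r_0\|_{P,2}^2\ge\frac{B^2K}{144\,n}.$$
*Each member has $r_0$ in the span of $\psi$, $r_0\le2B$, $P(r_0>1)\le K/n$, and $V(K/n)\le4B^2K/n$.*

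*(b) Let $K\to\infty$ be even with $K\log K/n\to0$. There are bases and families $\mathcal P$ satisfying Assumptions (i)-(iv), with $c_K=0$ and $\xi_K=\sqrt K$, such that for an absolute constant $c>0$ and all large $n$,*
$$\inf_{\tilde r}\sup_{P\in\mathcal P}\Pr\left\{\sup_z|\tilde r(z)-r_0(z)|\ge c\,\xi_K\sqrt{\frac{\log K}{n}}\right\}\ge c.$$

Since $V(u)\ge u$ for $u\le1$, part (a) covers every possible order of $V(K/n)$ up to $n/K$. The choice $B=(n/K)^{1/p}$ gives $\|r_0\|_{P,p}\le3$, so the exponent in (8) is sharp for every $p$.

Our last result in this section concerns the unadjusted estimator (2).

**Proposition 1.** *(Failure of the least square estimator) Let $T$ and $X$ be independent and uniform on $[0,1]$. Let $K=J^2+1$ for integers $J\to\infty$, with $K\log K/n\to0$.*

*(a) There are orthonormal bases with $c_K=0$ for which $\|\hat r-r_0\|_{P,2}\to\infty$ in probability.*

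*(b) There are bases satisfying Assumptions (i)-(iv), with $c_K=0$ and $\xi_K\asymp\sqrt K$, for which $\sup_z|\hat r(z)-r_0(z)|\ge K^{3/2}/n$ with probability approaching one.*

In (a), the mean squared error of $\check r$ with $\lambda=0$ is at most $8K/n$. In (b) with $K\asymp n^{3/4}$, the uniform error of $\hat r$ is at least of order $n^{1/8}$, while that of $\check r$ is $O_p(n^{-1/8}\sqrt{\log n})$. The examples amplify a bias of order $K/n$, of the kind known from misspecified regression (Chang, Kuchibhotla and Rinaldo, 2023).

## 3. Applications

3.1. **Smooth ratios and Gaussian designs.** Theorem 1 reduces the derivation of a rate to a question of approximation. We give two examples outside the scope of (1). In both, $Z\in\mathbb R^d$ with $d$ fixed, $\lambda=0$, and $\psi$ consists of all monomials of degree at most $D$.

**Proposition 2.** *(Rates for polynomial bases) Suppose that the sample is i.i.d.*

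*(a) Let $P$ be any distribution on $[0,1]^d$ such that $Q\ll P$ and $r_0$ has a version in a given Hölder ball of order $s>0$. If $D\asymp n^{1/(2s+d)}$, then $E\|\check r-r_0\|_{P,2}^2=O(n^{-2s/(2s+d)})$, uniformly over such $P$.*

*(b) Let $(T,X)$ have a fixed nonsingular Gaussian distribution, where $T$ is scalar and has multiple correlation $\rho\in(0,1/2)$ with $X$. If $D=\lceil\log^2n\rceil$, then $E\|\check r-r_0\|_{P,2}^2=O(n^{-a})$ for every $a<1-2\rho$.*

In (a), the marginals may have atoms or vanishing densities. Even for a uniform design, orthonormalized polynomials have $\xi_K\asymp K$, so (1) permits this choice of $D$ only if $s>d/2$. Part (b) covers the design DGP-L2 of MOT, where $\rho^2=2/27$, and yields a mean squared error of $O(n^{-0.45})$.

3.2. **Dose-response curve.** Let $Y$ be a square integrable outcome and $\mu_0(Z)=E[Y|Z]$. Under ignorability, the dose-response curve is $\int\mu_0(t,x)dP_X(x)$. For fixed square integrable $r$ and $\mu$, the pseudo-outcome of Kennedy *et al.* (2017) is
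$$r(Z)\{Y-\mu(Z)\}+\int\mu(T,x)\,dP_X(x).$$
Its conditional mean given $T$ differs from the curve by $E[(r-r_0)(\mu_0-\mu)|T]$. Suppose that $\check r$ (with $\lambda=0$) and a regression estimator $\hat\mu$ are computed from an independent sample of size $n$. By (7) and the Cauchy-Schwarz inequality, the expected absolute value of this bias is at most
$$\{c_K^2+8V(K/n)\}^{1/2}\{E\|\hat\mu-\mu_0\|_{P,2}^2\}^{1/2}.$$
This bound needs neither bounded weights nor a condition on the basis.

## Appendix A. Mathematical appendix

A.1. **Proof of Theorem 1.** Suppose first that $\gamma=N\lambda>0$. For $j\in\{N,N+1\}$, take $j$ independent draws from $P$. Let $\Psi$ be their $j\times K$ design matrix, let $\mathbf r=(r_1,\dots,r_j)'$ collect the values of $r_0$, and put
$$\Pi=\Psi(\Psi'\Psi+\gamma I)^{-1}\Psi',\qquad M=I-\Pi.$$
Since $M$ is positive definite and $\Pi^2\preceq\Pi$,
$$M_{11}>0,\qquad \Pi_{12}^2\le M_{11}M_{22},\qquad\sum_{b\ne1}\Pi_{1b}^2\le\Pi_{11}M_{11}. \tag{11}$$
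Write $E_j$ for the expectation with $j$ draws, and define
$$\nu=E[r_0(Z)^2],\qquad L_j=E_j[\Pi_{11}r_1^2],\qquad R_j=E_j[\mathbf r'M\mathbf r]/j.$$
Then $L_N=E[\kappa r_0(Z_1)^2]$. Also $R_N$ is at most the infimum in (6), because $\mathbf r'M\mathbf r=\min_\alpha\{\|\mathbf r-\Psi\alpha\|^2+\gamma\|\alpha\|^2\}$. Expanding $\mathbf r'M\mathbf r$ and using exchangeability gives
$$(j-1)E_j[\Pi_{12}r_1r_2]=\nu-L_j-R_j. \tag{12}$$

The conditional mean of $\check r(z)$ given $Z_1,\dots,Z_m$ is
$$\bar r(z)=(N-1)\int k(z,w)r_0(w)\,dP(w).$$
Since $k(z,w)$ is an off-diagonal entry of $\Pi$ for $N$ points, (12) yields
$$E\int\bar r\,r_0\,dP=\nu-L_N-R_N. \tag{13}$$

The main step is to show that
$$E\|\bar r\|_{P,2}^2\le\nu-R_N. \tag{14}$$
The calculation is a fixed sample size analogue of the isometry for the Kabanov-Skorohod integral (see Last, 2016), although we do not use that result.

Let $Z_0\sim P$ be independent of the data, and put
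$$S_0=S+\psi(Z_0)\psi(Z_0)',\qquad v=\int\frac{\psi(w)r_0(w)}{1+\psi(w)'S_0^{-1}\psi(w)}\,dP(w).$$
The Sherman-Morrison formula gives $\bar r(Z_0)=(N-1)\psi(Z_0)'S_0^{-1}v$. Both $S_0$ and $v$ are symmetric in the $N-1$ points $Z_0,\dots,Z_m$. Hence
$$E\|\bar r\|_{P,2}^2=(N-1)E\sum_{i=0}^m\{\psi(Z_i)'S_0^{-1}v\}^2\le(N-1)E[v'S_0^{-1}v], \tag{15}$$
where the inequality uses $\sum_{i=0}^m\psi(Z_i)\psi(Z_i)'\preceq S_0$.

Take two further independent draws $W_1,W_2$ from $P$, and let $a_{il}=\psi(W_i)'S_0^{-1}\psi(W_l)$. Then
$$E[v'S_0^{-1}v]=E\left[\frac{a_{12}\,r_0(W_1)r_0(W_2)}{(1+a_{11})(1+a_{22})}\right].$$
Consider the $N+1$ points $W_1,W_2,Z_0,\dots,Z_m$, in this order. By the Woodbury formula, the leading $2\times2$ block of $M$ is the inverse of $I+(a_{il})$. With $\Delta=(1+a_{11})(1+a_{22})-a_{12}^2$, this means
$$M_{11}=\frac{1+a_{22}}\Delta,\qquad M_{22}=\frac{1+a_{11}}\Delta,\qquad \Pi_{12}=\frac{a_{12}}\Delta,$$
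and therefore
$$\frac{a_{12}}{(1+a_{11})(1+a_{22})}=\Pi_{12}-\frac{\Pi_{12}^3}{M_{11}M_{22}}.$$
For the cubic term, we have
$$NE_{N+1}\left[\frac{|\Pi_{12}|^3r_1r_2}{M_{11}M_{22}}\right]\le NE_{N+1}\left[\frac{\Pi_{12}^2r_1r_2}{\sqrt{M_{11}M_{22}}}\right]\le NE_{N+1}\left[\frac{\Pi_{12}^2r_1^2}{M_{11}}\right]=E_{N+1}\left[\frac{r_1^2\sum_{b\ne1}\Pi_{1b}^2}{M_{11}}\right]\le L_{N+1},$$
where the first and last inequalities use (11), and the middle steps use $2xy\le x^2+y^2$ and exchangeability. Combining this with (12) for $j=N+1$ and with (15), the terms $L_{N+1}$ cancel:
$$E\|\bar r\|_{P,2}^2\le\frac{N-1}N(\nu-R_{N+1}). \tag{16}$$

To compare $R_{N+1}$ with $R_N$, let $\tilde\alpha=(\Psi'\Psi+\gamma I)^{-1}\Psi'\mathbf r$ be the minimizer for $N+1$ points. Using it as a candidate for the first $N$ points gives
$$NR_N\le NR_{N+1}+\frac{\gamma E\|\tilde\alpha\|^2}{N+1}\le NR_{N+1}+\nu-R_{N+1},$$
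where the first inequality uses exchangeability and the second uses $\gamma\|\tilde\alpha\|^2\le\mathbf r'\Pi\mathbf r$. Thus the right side of (16) is at most $\nu-R_N$, which proves (14). From (13) and (14),
$$E\|\bar r-r_0\|_{P,2}^2\le R_N+2L_N. \tag{17}$$

We now bound the variation due to $\hat Q$. Given $Z_1,\dots,Z_m$, the integral in (4) is a U-statistic of order two in $n-m\ge N-1$ observations. Its variance is at most $2/(n-m)$ times the variance of its symmetrized kernel (Hoeffding, 1948), and the latter is at most $\int k(z,w)^2dQ(w)$. By (11),
$$E\|\check r-\bar r\|_{P,2}^2\le\frac{2(N-1)^2}{n-m}E_N[\Pi_{12}^2r_1]\le2E[\kappa r_0(Z_1)].$$
The cross term between $\check r-\bar r$ and $\bar r-r_0$ has mean zero, so adding (17) proves (6) for $\lambda>0$.

As $\lambda\downarrow0$, every hat matrix converges to $\Psi(\Psi'\Psi)^+\Psi'$, with entries bounded by one. The infimum in (6) decreases to its value at $\lambda=0$. Dominated convergence gives (6) for $\lambda=0$.

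Finally, let $u=E[\kappa]\le\min\{1,2K/n\}$. Taking $a(Z_1)=E[\kappa|Z_1]$ in the definition of $V$ gives $E[\kappa r_0(Z_1)^2]\le V(u)$. Taking $a\equiv u$ gives $V(u)\ge u\nu\ge u$, so that
$$E[\kappa r_0(Z_1)]\le\sqrt{uV(u)}\le V(u).$$
Replacing $a$ by $a/2$ shows $V(2K/n)\le2V(K/n)$, and (7) follows.

A.2. **Proof of Theorem 2.** We use three known results.

- **(F1)** (Tropp, 2015, Theorem 5.1.1.) Let $Y$ be a sum of independent positive semidefinite $K\times K$ matrices of norm at most $R$. Then $E\|Y\|\le2\|EY\|+R\log K$. If $EY=mI$, then $\Pr\{\lambda_{\min}(Y)\le3m/4\}\le Ke^{-m/(32R)}$.
- **(F2)** (Hoeffding, 1963, Section 5.) The measure $\hat Q$ is an average of empirical distributions of $\lfloor(n-m)/2\rfloor$ independent draws from $Q$. By convexity, Bernstein's inequality and the expectation bound in (F1) apply to $\hat Q$ with this sample size.
- **(F3)** (Boucheron, Lugosi and Massart, 2013, Theorem 6.15.) Let $F$ be a bounded function of $Z_1,\dots,Z_m$, and let $F^{(i)}$ be its value when $Z_i$ is replaced by an independent copy $\tilde Z_i$. Let $\tilde E$ denote expectation over the copies, and $\mathcal V(F)=\sum_i\tilde E(F-F^{(i)})_+^2$. For $\theta\ge0$,
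$$\mathrm{Ent}(e^{\theta F}):=E[\theta Fe^{\theta F}]-E[e^{\theta F}]\log E[e^{\theta F}]\le\theta^2E[e^{\theta F}\mathcal V(F)].$$

The next lemma is Herbst's argument with an exceptional event allowed.

**Lemma 1.** *Let $\sigma>0$ and $q\ge1$. If $\Pr\{\mathcal V(F)>\sigma^2\}\le\varepsilon$ and $32mqe^{4q}\varepsilon\le1$, then for any median of $F$,*
$$\Pr\{F\ge\mathrm{med}F+\sigma\sqrt{32q}\}\le e^{-q}.$$

*Proof.* Put $t=\sigma\sqrt{32q}$, $\theta_0=t/(8\sigma^2)$ and $Y=\min\{(F-\mathrm{med}F)_+,t\}$. Then $\theta_0t=4q$, $EY\le t/2$, and $\mathcal V(Y)\le\min\{\mathcal V(F),mt^2\}$. For $0<\theta\le\theta_0$, (F3) gives
$$\mathrm{Ent}(e^{\theta Y})\le\theta^2\{\sigma^2Ee^{\theta Y}+mt^2e^{4q}\varepsilon\}\le2\theta^2\sigma^2Ee^{\theta Y}.$$
So the derivative of $\theta^{-1}\log Ee^{\theta Y}$ is at most $2\sigma^2$. Integrating, $\log Ee^{\theta_0Y}\le\theta_0t/2+2\sigma^2\theta_0^2=3q$. Markov's inequality yields $\Pr\{Y\ge t\}\le e^{-q}$. $\square$

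The estimator is invariant to invertible linear maps of $\psi$. We replace $\psi$ by $H^{-1/2}\psi$, so that $H=I$. This changes the bounds in the assumptions only by constants, and it preserves the partitioned structure. Below, $n$ is large, and $C,c>0$ are constants that may change from line to line. Put
$$\eta=\xi_K^2/m,\qquad f^*=\psi'\alpha^*,\qquad e_0=r_0-f^*,\qquad\mathcal E=\{S\succeq\tfrac34mI\},\qquad\mathcal E_0=\{S\succeq\tfrac12mI\}.$$
The function $f^*$ is bounded, $K\le\xi_K^2$, and $\eta\log K\to0$. By (F1), $\Pr(\mathcal E^c)\le e^{-c/\eta}$. On $\mathcal E_0$,
$$|g_{zw}|\le2\eta,\qquad m\int g_{zw}^2\,dP(w)\le4\eta. \tag{18}$$
Define
$$\check\alpha=(m+1)S^{-1}\int\frac{\psi(w)}{1+g_{ww}}\,d\hat Q(w),$$
and let $\bar\alpha$ be the same expression with $Q$ in place of $\hat Q$. Bessel's inequality states that $\|\int\psi f\,dP\|\le\|f\|_{P,2}$. It gives $\|\alpha^*\|\le C$ and, on $\mathcal E_0$, $\|\bar\alpha\|\le C$.

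*Step 1: reduction to $\check\alpha$.* The denominator in (5) is at least one, so $k(z,w)$ differs from $g_{zw}/\{(1+g_{zz})(1+g_{ww})\}$ by at most $|g_{zw}|^3$. On $\mathcal E$, therefore,
$$\sup_z\left|\check r(z)-\frac{\psi(z)'\check\alpha}{1+g_{zz}}\right|\le C\eta^2\left\|\int\psi\psi'd\hat Q\right\|\lesssim_P\eta^2,$$
where the last bound uses (F1), (F2) and $\int\psi\psi'dQ\preceq CI$. Since $r_0$ is bounded, we obtain
$$\sup_z|\check r(z)-r_0(z)|\le\sup_z|\psi(z)'(\check\alpha-\alpha^*)|+\ell_Kc_K+O_p(\eta). \tag{19}$$

*Step 2: proof of (9).* On $\mathcal E$,
$$S(\check\alpha-\alpha^*)=(m+1)\int\frac{\psi(w)\,d(\hat Q-Q)(w)}{1+g_{ww}}-(m+1)\int\frac{\psi(w)r_0(w)g_{ww}}{1+g_{ww}}\,dP(w)+\{(m+1)I-S\}\alpha^*.$$
The first term is $O_p(\sqrt{mK})$ by the variance bound for U-statistics. By Bessel's inequality, the second has norm at most $C(E\|\psi\|^4)^{1/2}\le C\xi_K\sqrt K\le C\sqrt{mK}$. The third equals $\alpha^*-\sum_{i\le m}\{\psi(Z_i)f^*(Z_i)-\alpha^*\}$. Its summands are centered with second moment $O(K)$, so it is also $O_p(\sqrt{mK})$. Hence
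$$\|\check\alpha-\alpha^*\|\lesssim_P\sqrt{K/n}, \tag{20}$$
and (9) follows from (19).

*Step 3: discretization.* From now on Assumption (iv) holds. It implies $\eta\log m\to0$, since either $\xi_K^2\le\sqrt m$ or $\log m\le C\log K$. In particular $e^{-c/\eta}$ decays faster than any power of $m$.

Define $F_z=\psi(z)'(\bar\alpha-\alpha^*)$ on $\mathcal E_0$ and $F_z=0$ otherwise, and put $G=\max_{z\in\mathcal N}|F_z|$. Given $S$, the variable $\psi(z)'(\check\alpha-\bar\alpha)$ is the integral of $(m+1)g_{zw}/(1+g_{ww})$ against $\hat Q-Q$. On $\mathcal E$, (18) shows that this function is bounded by $C\xi_K^2$ and has second moment at most $C\xi_K^2$ under $Q$. By (F2) and a union bound,
$$\max_{z\in\mathcal N}|\psi(z)'(\check\alpha-\bar\alpha)|\lesssim_P\sqrt{\eta\log K}.$$
By Assumption (iv) and (20), replacing the supremum on the right of (19) by a maximum over $\mathcal N$ costs $O_p(\sqrt{K/n})=O_p(\sqrt\eta)$. Thus
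$$\sup_z|\check r(z)-r_0(z)|\le G+\ell_Kc_K+O_p(\sqrt{\eta\log K}). \tag{21}$$

*Step 4: mean of $F_z$.* Let $Z_0\sim P$ be independent of the data and $S_0=S+\psi(Z_0)\psi(Z_0)'$. Then
$$EF_z=(m+1)E[1_{\mathcal E_0}\psi(z)'S_0^{-1}\psi(Z_0)\{f^*(Z_0)+e_0(Z_0)\}]-f^*(z)\Pr(\mathcal E_0).$$
The event $\mathcal E_1=\{S_0\succeq\frac34mI\}$ is symmetric in $Z_0,\dots,Z_m$, and $\mathcal E\subset\mathcal E_1\subset\mathcal E_0$. Exchangeability gives
$$(m+1)E[1_{\mathcal E_1}\psi(z)'S_0^{-1}\psi(Z_0)\psi(Z_0)'\alpha^*]=f^*(z)\Pr(\mathcal E_1).$$
By (18), the terms involving $f^*$ therefore cancel up to $C\xi_K^2\Pr(\mathcal E^c)=o(\sqrt\eta)$. For the other term, $\int\psi e_0\,dP=0$ implies that on $\mathcal E_0$,
$$(m+1)\left|\int\frac{g_{zw}e_0(w)}{1+g_{ww}}dP(w)\right|=(m+1)\left|\int\frac{g_{zw}g_{ww}e_0(w)}{1+g_{ww}}dP(w)\right|\le Cm\eta\int|g_{zw}e_0(w)|\,dP(w).$$
The right side is at most $C\eta\xi_Kc_K$ by (18) and the Cauchy-Schwarz inequality. So
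$$b_n:=\sup_z|EF_z|\le C\eta\xi_Kc_K+o(\sqrt\eta). \tag{22}$$
In the partitioned case $S$ is block diagonal, and $g_{zw}=0$ unless $w$ lies in the cell of $z$. The last integral is then at most $C\eta\xi_K^{-2}\ell_Kc_K$, and (22) holds with $\eta\ell_Kc_K$ in place of $\eta\xi_Kc_K$.

*Step 5: effect of one observation.* We show that on $\mathcal E$, for every $z$,
$$|F_z-F_z^{(i)}|\le C\eta(1+G),\qquad\sum_i\tilde E(F_z-F_z^{(i)})^2\le C\eta(1+G)^2. \tag{23}$$
On $\mathcal E$ the modified matrix satisfies $S^{(i)}\succeq mI/2$. Let $U=[\psi(Z_i),\psi(\tilde Z_i)]$. The Woodbury formula gives
$$(S^{(i)})^{-1}-S^{-1}=-S^{-1}U\Gamma U'S^{-1},\qquad\Gamma=\{\mathrm{diag}(-1,1)+U'S^{-1}U\}^{-1},$$
and $\|\Gamma\|\le2$ by (18). Put $d_i(z)=\|U'S^{-1}\psi(z)\|$. Then $|g_{zw}^{(i)}-g_{zw}|\le2d_i(z)d_i(w)$, and
$$d_i(z)\le C\eta,\qquad m\int d_i^2\,dP\le C\eta,\qquad\sum_i\tilde Ed_i(z)^2=g_{zz}+m\int g_{zw}^2\,dP(w)\le C\eta. \tag{24}$$
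Changing first the inverse matrix and then the integrand in $\bar\alpha$, we have
$$F_z^{(i)}-F_z=-\psi(z)'S^{-1}U\Gamma U'\bar\alpha+(m+1)\int g_{zw}^{(i)}\left\{\frac1{1+g_{ww}^{(i)}}-\frac1{1+g_{ww}}\right\}dQ(w).$$
Assumption (iv) and $\|\bar\alpha-\alpha^*\|\le C$ give $\sup_w|\psi(w)'\bar\alpha|\le C(1+G)$. So the first term is at most $Cd_i(z)(1+G)$ in absolute value. The second is at most
$$Cm\int\{|g_{zw}|+2d_i(z)d_i(w)\}d_i(w)^2\,dP(w).$$
By the Cauchy-Schwarz inequality and (24),
$$(F_z-F_z^{(i)})^2\le C(1+G)^2d_i(z)^2+C\eta m\int g_{zw}^2d_i(w)^2\,dP(w).$$
Both parts of (23) now follow from (18) and (24).

*Step 6: concentration.* Since $\eta\log m\to0$, Lemma 1 applies to all $1\le q\le c/(5\eta)$ whenever $\varepsilon\le2e^{-c/\eta}$.

If $z^*$ attains the maximum in $G$, then $(G-G^{(i)})_+\le|F_{z^*}-F_{z^*}^{(i)}|$. On $\mathcal E$, the first part of (23) gives $1+G^{(i)}\ge(1+G)/2$, and the second then gives $\mathcal V(\log(1+G))\le C\eta$. Let $\mu$ be a median of $G$. Lemma 1 applied to $\log(1+G)$, with $q=c/\eta$, shows that
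$$\Pr\{1+G>C(1+\mu)\}\le e^{-c/\eta}.$$

Put $\sigma=C\sqrt\eta(1+\mu)$. By (23), both $\mathcal V(F_z)$ and $\mathcal V(-F_z)$ are at most $\sigma^2$ outside an event of probability $2e^{-c/\eta}$. A second application of Lemma 1 gives
$$\Pr\{|F_z-\mathrm{med}F_z|\ge\sigma\sqrt{32q}\}\le2e^{-q},\qquad1\le q\le c/\eta.$$
Integrating this bound and using $|F_z|\le C\xi_K$, we get
$$|EF_z-\mathrm{med}F_z|\le C\sigma+C\xi_Ke^{-c/\eta}\le C\sigma.$$
Now take $q=(A+1)\log K$. By a union bound, with probability at least $1-2/K$,
$$G\le b_n+C\sqrt{\eta\log K}\,(1+\mu).$$
This probability exceeds $1/2$, so $\mu$ satisfies the same inequality. As $\eta\log K\to0$, it follows that $1+\mu\le2(1+b_n)$. Hence $G\le2b_n+C\sqrt{\eta\log K}$ with probability approaching one. Together with (21) and (22), this proves (10) and its partitioned version.

A.3. **Proof of Theorem 3.** For a rectangle $A_l$, let $\varphi_l$ equal $1$ on two diagonally opposite quarters of $A_l$, $-1$ on the other two, and $0$ elsewhere. Its integral in either coordinate is zero.

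For (a), we use a hypercube argument of Assouad's type. Let $L=\lfloor(K-3)/2\rfloor\ge K/6$ and $b=\sqrt{BL/(4n)}<1/2$. Divide $[0,b)^2$ into $L$ congruent strips $A_1,\dots,A_L$, and put $\chi=1_{[0,b)}-1_{[b,2b)}$. For $\omega\in\{-1,1\}^L$, consider the density
$$f_\omega(t,x)=1-\left(1-\frac1B\right)\chi(t)\chi(x)+\frac1{2B}\sum_{l=1}^L\omega_l\varphi_l(t,x)\ge\frac1{2B}.$$
Its marginals are uniform, so its ratio is $r_\omega=1/f_\omega\le2B$, and $V(K/n)\le4B^2K/n$. All $r_\omega$ are constant on the cells of a common partition into $2L+3\le K$ sets. We take the indicators of these sets as the basis, splitting one set if necessary. The ratio exceeds one only on $[0,b)^2\cup[b,2b)^2$, which has probability $2b^2/B\le K/n$.

For any estimator, the loss under $f_\omega$ is at least
$$\frac1{2B}\sum_{l=1}^L\int_{A_l}(\tilde r-r_\omega)^2\,dt\,dx.$$
Fix $l$, and take two vectors $\omega$ that differ only in coordinate $l$. Under both, $A_l$ has probability $1/(4n)$. So it contains no observation with probability at least $3/4$, and the two laws of the sample coincide on that event. The two ratios differ by $4B/3$ throughout $A_l$. The average of the two expectations of the $l$-th term is therefore at least
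$$\frac34\cdot\frac1{2B}\cdot\frac{b^2}L\cdot\left(\frac{2B}3\right)^2=\frac{B^2}{24n}.$$
Averaging over $\omega$ and summing over $l$ proves (a).

For (b), divide $[0,1]^2$ into $L=K/2$ congruent strips. Take as the basis $\sqrt K$ times the indicators of the sets $\{\varphi_l=1\}$ and $\{\varphi_l=-1\}$. Let $f_0=1$ and $f_l=1+\delta\varphi_l$, where $\delta^2=L\log L/(10n)\to0$. These distributions satisfy Assumptions (i)-(iv) with $c_K=0$, and their ratios are at least $\delta$ apart in the uniform norm. The Kullback-Leibler divergence of the sample law under $f_l$ from that under $f_0$ is at most $n\delta^2/L=(\log L)/10$.

Tsybakov (2009, Theorem 2.5) applies to $L+1\ge3$ hypotheses that are $\delta$-separated and satisfy this divergence bound. It states that every estimator has error at least $\delta/2$ under one of them, with probability bounded below by a positive absolute constant. This proves (b).

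A.4. **Proof of Proposition 1.** Here $r_0=1$. Divide $\{t>1/2\}$ into a $J\times J$ grid of cells $C_{ab}$, each of probability $\pi=1/(2J^2)$. Let $D_0\subset\{t\le1/2\}$ have probability $n^{-3}$. For a number $R$, consider the $K$-dimensional space of functions that equal

- $\theta_{ab}$ on $C_{ab}$,
- $\theta_0$ on $\{t\le1/2\}\setminus D_0$,
- $\theta_0+R(\bar\theta-\theta_0)$ on $D_0$, where $\bar\theta=J^{-2}\sum_{a,b}\theta_{ab}$.

This space contains $r_0$. Let $\psi$ be an orthonormal basis of it.

Let $p_{ab}$ be the empirical frequency of $C_{ab}$, and let $q_{ab}$ be the product of the two corresponding marginal frequencies. By Chernoff's bound, $\max_{a,b}|p_{ab}/\pi-1|\xrightarrow{p}0$. With probability at least $1-1/n$, no pair $(T_i,X_j)$ lies in $D_0$. Thus, with probability approaching one, (2) has coefficients $\theta_0=1$ and $\theta_{ab}=q_{ab}/p_{ab}$. Since $\sum q_{ab}=\sum p_{ab}$,
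$$\bar\theta-1=2\sum_{a,b}\frac{(\pi-p_{ab})(q_{ab}-p_{ab})}{p_{ab}}=2\sum_{a,b}\frac{(\pi-p_{ab})^2}{p_{ab}}+2\sum_{a,b}\frac{(\pi-p_{ab})(q_{ab}-\pi)}{p_{ab}}.$$

The Pearson statistic $n\sum(p_{ab}-\pi)^2/\pi$ has mean $J^2(1-\pi)$. Its variance is $O(J^2)$, because its summands have variances $O(1)$ and covariances $O(\pi^2+1/n)$. So the first term on the right is $(2+o_p(1))K/n$.

The two marginal frequencies are independent, which gives
$$E(q_{ab}-\pi)^2\le\pi^2\{(1+2J/n)(1+J/n)-1\},$$
and hence $\sum(q_{ab}-\pi)^2/\pi=O_p(J/n)$. By the Cauchy-Schwarz inequality, the second term is $O_p(J^{3/2}/n)=o_p(K/n)$. We conclude that
$$\hat r-r_0=(2+o_p(1))RK/n\quad\text{on }D_0.$$

For (a), take $R=n^3$. Then $\|\hat r-r_0\|_{P,2}\ge(2+o_p(1))K\sqrt n$.

For (b), take $R=J$. A function of unit norm in the space has $|\theta_{ab}|\le\sqrt2J$, $|\bar\theta|\le\sqrt2$ and $|\theta_0|\le2$. Hence $\xi_K\asymp\sqrt K$. Since $\psi$ takes at most $K+1$ values, Assumptions (i)-(iv) hold, and the last display gives the claim.

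A.5. **Proof of Proposition 2.** For (a), Jackson's theorem provides a polynomial of degree at most $D$ whose uniform distance from $r_0$ is $O(D^{-s})$. So we may take $c_K=O(D^{-s})$ for every $P$. Since $K\asymp D^d$, the claim follows from (8) with $p=\infty$.

For (b), let $\tau$ and $\upsilon$ be the standardized versions of $T$ and $E[T|X]$, and put $\zeta_\pm=(\tau\pm\upsilon)/\sqrt{2(1\pm\rho)}$. Under $P$, these are independent standard normal variables. Under $Q$, they are independent centered normal variables with variances $1/(1\pm\rho)$. The residual of $X$ after projection on $\upsilon$ is independent of them and has the same law under $P$ and $Q$. Hence
$$r_0=\sqrt{1-\rho^2}\exp\{\rho(\zeta_-^2-\zeta_+^2)/2\},$$
which belongs to $L^p(P)$ for every $p<1/\rho$.

Let $h_j$ be the orthonormal Hermite polynomials. If $\zeta\sim N(0,\sigma^2)$, their generating function gives $Eh_{2j+1}(\zeta)=0$ and
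$$Eh_{2j}(\zeta)=2^{-j}\binom{2j}j^{1/2}(\sigma^2-1)^j.$$
The coefficient of $r_0$ on $h_{2j}(\zeta_-)h_{2l}(\zeta_+)$ is the mean of this product under $Q$. Its absolute value is at most $\{\rho/(1-\rho)\}^{j+l}$, and the other coefficients vanish. Since $\rho<1/2$, the approximation error decays geometrically in $D$. For $D=\lceil\log^2n\rceil$ we may thus take $c_K^2=O(1/n)$, and $K=O(\log^{2d}n)$. Applying (8) with $p$ close to $1/\rho$ completes the proof.
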